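# Safe Maximum Set Estimators: A Dimension-Free Price for Dominating Least Squares on Star-Shaped Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a deterministic vector $\mathbf x$ from $\mathbf y=\mathbf H\mathbf x+\mathbf w$, where $\mathbf H$ is known and has full column rank, and $\mathbf w$ is Gaussian with known covariance. An estimator is called *safe* if its mean-squared error (MSE) does not exceed that of least squares (LS) for any $\mathbf x$. We prove that for every star-shaped parameter set, bounded or not, some safe estimator has a worst-case MSE on the set within $88\lambda_1$ of the minimax MSE among all estimators. Here $\lambda_1$ is the largest eigenvalue of the LS error covariance. The constant is independent of the dimension, the model, and the set. It cannot be reduced below 2, and no such constant exists for arbitrary sets. The estimator can be chosen to satisfy Stein's superharmonicity condition or, alternatively, to be admissible. Guarantees that one estimator meets on many star-shaped sets, at error levels up to half the LS error, can be retained simultaneously at a cost of $176\lambda_1$. These are existence results and do not provide an efficient algorithm.**

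***Index Terms*—Deterministic parameter estimation, maximum set estimation, minimax mean squared error, Stein estimation.**

## I. Introduction

Consider estimating a deterministic vector $\mathbf x$ from $\mathbf y=\mathbf H\mathbf x+\mathbf w$. The least-squares (LS) estimator has the same mean-squared error (MSE), denoted $\epsilon_0$, for every $\mathbf x$. Ben-Haim and Eldar [1] proposed to specify a smaller error $\epsilon_m$ and to guarantee it on as large a set of parameters as possible. They showed that the resulting linear *maximum parameter set* (MPS) estimators are minimax estimators over suitable bounded sets. These estimators outperform LS within the set, but their MSE grows without bound outside it. In the channel estimation example of [1], they fall behind LS on highly dispersive channels.

There are two established ways to improve on LS. The *restricted minimax* approach minimizes the worst-case MSE over a given set, such as an ellipsoid [2], [3] or a set of sparse vectors [4], [5]. Its gains can be large, but it promises nothing outside the set. The *Stein* approach requires the MSE to be at most $\epsilon_0$ for all $\mathbf x$ [6]–[10]. We call estimators with this property *safe*. The goal of this paper is to determine how much of the first kind of gain survives the second requirement.

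Optimizing performance under a ceiling on the risk is a problem that goes back to Hodges and Lehmann [11]. It was studied for a point and for nested linear models by Bickel [12], [13], and more recently for scalar targets in [14]. In higher dimensions, Berger [15] observed that the Stein effect can make a safe estimator nearly optimal for a Gaussian prior. Safe estimators have been designed for several particular targets, including collections of points or subspaces [16], [17], smooth convex sets [18], and sparse vectors [19]. The blind minimax estimators of [10] are safe nonlinear versions of the estimators in [1], under conditions on the effective dimension. We know of no earlier result comparing safe estimators with the minimax error over a general set.

We give such a comparison for Gaussian noise with known covariance and $\mathbf H$ of full column rank. Let $e(\mathcal U)$ be the minimax MSE over $\mathcal U$ among all estimators, linear or not, and let $e_{\rm S}(\mathcal U)$ be the same quantity among safe estimators. Let $\lambda_1$ be the largest eigenvalue of the LS error covariance. We prove that

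$$e(\mathcal U)\le e_{\rm S}(\mathcal U)\le e(\mathcal U)+88\lambda_1\tag{1}$$

for every star-shaped set $\mathcal U$. Such sets include all convex sets, all classes of sparse vectors or low-rank matrices, and all parameter sets allowed in [1]. In the case $\mathbf H=\mathbf I$ with white noise, safety therefore costs at most the noise variance of 88 coordinates, however many coordinates there are.

Section II treats subspaces and shows that the constant in (1) must be at least 2. Section III states the general theorem, which is proved in Section IV. In Section V, we derive (1), its consequences for MPS and adaptive estimation, and a counterexample for sets that are not star-shaped. Section VI gives an application to sparse channel estimation, and Section VII contains a discussion.

Vectors and matrices are written in boldface, and $\|\mathbf a\|_{\mathbf A}^2=\mathbf a^T\mathbf A\mathbf a$. The density of $\mathcal N(\mathbf 0,t\mathbf I)$ is $\varphi_t$, and $*$ denotes convolution. The space $W^{1,2}$ consists of the functions on $\mathbb R^m$ that are square integrable together with their weak gradients. All quantities are real; a circular complex model is covered by separating real and imaginary parts.

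## II. Safe Estimation: A Motivating Special Case

Let

$$\mathbf y=\mathbf H\mathbf x+\mathbf w,\qquad \mathbf x\in\mathbb R^m,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf C_{\mathbf w}),$$

where $\mathbf H$ has rank $m$ and $\mathbf C_{\mathbf w}$ is positive definite. The MSE at noise level $\sigma^2$ is $\epsilon_\sigma(\hat{\mathbf x},\mathbf x)=E\|\hat{\mathbf x}-\mathbf x\|^2$. Unless stated otherwise, $\sigma^2=1$ and the subscript is omitted. The LS estimator is

$$\hat{\mathbf x}_{\rm LS}=\mathbf Q\mathbf H^T\mathbf C_{\mathbf w}^{-1}\mathbf y,\qquad \mathbf Q=(\mathbf H^T\mathbf C_{\mathbf w}^{-1}\mathbf H)^{-1}.$$

Its MSE is $\epsilon_0=\operatorname{Tr}\mathbf Q$. The eigenvalues of $\mathbf Q$ are $\lambda_1\ge\dots\ge\lambda_m>0$.

An estimator is *safe* if $\epsilon(\hat{\mathbf x},\mathbf x)\le\epsilon_0$ for all $\mathbf x\in\mathbb R^m$, that is, if it is minimax over the whole space. It is *admissible* if no estimator has an MSE that is nowhere larger and somewhere smaller. We define

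$$e(\mathcal U)=\inf_{\hat{\mathbf x}}\sup_{\mathbf x\in\mathcal U}\epsilon(\hat{\mathbf x},\mathbf x),\qquad e_{\rm S}(\mathcal U)=\inf_{\hat{\mathbf x}\ \rm safe}\ \sup_{\mathbf x\in\mathcal U}\epsilon(\hat{\mathbf x},\mathbf x).$$

By sufficiency and Jensen's inequality, it is enough to consider functions of $\hat{\mathbf x}_{\rm LS}$. We will often use the *normalized coordinates*

$$\mathbf z=\mathbf Q^{-1/2}\hat{\mathbf x}_{\rm LS},\qquad \boldsymbol\theta=\mathbf Q^{-1/2}\mathbf x,\qquad \mathbf A=\mathbf Q/\lambda_1,\qquad d=\operatorname{Tr}\mathbf A.$$

Then $\mathbf z\sim\mathcal N(\boldsymbol\theta,\sigma^2\mathbf I)$ and $0\prec\mathbf A\preceq\mathbf I$. An estimator takes the form $\hat{\boldsymbol\theta}=\mathbf z+\boldsymbol\xi(\mathbf z)$, and its MSE in units of $\lambda_1$ is $E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_{\mathbf A}^2$. We begin with a standard compactness fact.

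*Lemma 1:* Consider any collection of requirements $\epsilon(\hat{\mathbf x},\mathbf x_i)\le c_i<\infty$ that includes one at $\mathbf x_i=\mathbf 0$. If every finite subcollection can be met, then a single admissible estimator meets them all.

*Proof:* The requirement at the origin confines $\boldsymbol\xi$ to a bounded subset of the Hilbert space $L^2(\varphi_1)$. The MSE at each point is convex in $\boldsymbol\xi$ and, by Fatou's lemma, lower semicontinuous. Each requirement thus defines a weakly closed set, and by weak compactness their intersection is nonempty.

The MSE at the origin is strictly convex, so it has a unique minimizer in this intersection. Any estimator that is everywhere at least as good is also such a minimizer, and hence coincides with it. ■

Suppose that $\mathbf Q=\lambda\mathbf I$ and that $\mathcal V$ is a subspace of codimension $k\ge3$. Then $e(\mathcal V)=(m-k)\lambda$. Applying the James–Stein estimator [7] to the component orthogonal to $\mathcal V$ gives a safe estimator whose MSE on $\mathcal V$ is $(m-k+2)\lambda$. For subspaces, then, the price of safety is at most $2\lambda$. A price of this order is unavoidable in every model with $m\ge 2$.

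*Theorem 1:* Let $m\ge2$, and let $\mathcal V$ be the orthogonal complement of two orthogonal eigenvectors of $\mathbf Q$ with eigenvalues $\lambda_1,\lambda_2$. Then

$$e(\mathcal V)\le\epsilon_0-\lambda_1-\lambda_2,\qquad e_{\rm S}(\mathcal V)=\epsilon_0 .$$

Moreover, $e_{\rm S}(\{\mathbf x\in\mathcal V:\|\mathbf x\|\le L\})\to\epsilon_0$ as $L\to\infty$.

*Proof:* The first bound is obtained by projecting $\hat{\mathbf x}_{\rm LS}$ onto $\mathcal V$. For the second, suppose that a safe estimator has MSE at most $\epsilon_0-\delta$ on $\mathcal V$, with $\delta>0$. Write $\mathbf x=(\mathbf x',\mathbf x'')$, where $\mathbf x''$ is the component in $\mathcal V$. The corresponding components of $\hat{\mathbf x}_{\rm LS}$ are independent.

Draw $\mathbf x''$ from $\mathcal N(\mathbf 0,T\mathbf I)$. For each $\mathbf x'$, the average error in estimating $\mathbf x''$ is at least $\sum_{i\ge3}\lambda_iT/(\lambda_i+T)$. Now average the estimate of $\mathbf x'$ over the second component of $\hat{\mathbf x}_{\rm LS}$. This gives a two-dimensional estimator whose MSE is at most $\lambda_1+\lambda_2+o(1)$ uniformly, and at most $\lambda_1+\lambda_2-\delta+o(1)$ at the origin, as $T\to\infty$. By Lemma 1, some estimator $\mathbf z+\boldsymbol\xi$ dominates $\mathbf z$ in the normalized two-dimensional problem.

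Since $\|\mathbf A\boldsymbol\xi\|^2\le\|\boldsymbol\xi\|_{\mathbf A}^2$, the estimator $\mathbf z+\mathbf A\boldsymbol\xi$ then dominates $\mathbf z$ under Euclidean loss. This contradicts the admissibility of $\mathbf z$ in two dimensions [6]. The last assertion follows from Lemma 1. ■

## III. General Form of Safe Estimators

### A. Definitions

*Definition 1:* A nonempty set $\mathcal U$ is *star-shaped* if $a\mathcal U\subseteq\mathcal U$ for all $0\le a\le1$. A *class of parameter sets* is a family $\mathcal U_L=L\,\mathcal U_1$, $L>0$, with $\mathcal U_1$ star-shaped.

Any other center can be moved to the origin by translation. The nested, linearly expanding classes of [1] satisfy Definition 1, but we do not require compactness.

*Definition 2 ([1]):* The *parameter robustness* of $\hat{\mathbf x}$ at error level $\epsilon_m$ is

$$\hat L(\hat{\mathbf x},\epsilon_m)=\sup\{L:\epsilon(\hat{\mathbf x},\mathbf x)\le\epsilon_m\ \text{for all }\mathbf x\in\mathcal U_L\},$$

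with $\sup\emptyset=0$.

*Definition 3:* A *Stein estimator* is an estimator of the form

$$\hat{\mathbf x}_{\rm S}=\hat{\mathbf x}_{\rm LS}+2\mathbf Q\nabla\ell(\hat{\mathbf x}_{\rm LS}),$$

where $\ell\in W^{1,2}_{\rm loc}$ satisfies $\operatorname{Tr}(\mathbf Q^2\nabla^2\ell)+\|\mathbf Q\nabla\ell\|^2\le0$ in the sense of distributions.

For smooth $\ell$, the condition says that $e^\ell$ is superharmonic for the operator $\operatorname{Tr}(\mathbf Q^2\nabla^2)$. This is Stein's sufficient condition for minimaxity [8]. In normalized coordinates, it reads $\boldsymbol\xi=2\nabla\ell$ with $\operatorname{Tr}(\mathbf A\nabla^2\ell)+\|\nabla\ell\|_{\mathbf A}^2\le0$.

It is convenient to express the condition through the forms

$$\mathcal D(f_1,f_2)=4\int\nabla f_1^T\mathbf A\nabla f_2,\qquad \mathcal R(\boldsymbol\xi,f)=\int\|f\boldsymbol\xi-2\nabla f\|_{\mathbf A}^2,$$

with $\mathcal D(f)=\mathcal D(f,f)$. For $f_{\boldsymbol\theta,t}=\varphi_t(\cdot-\boldsymbol\theta)^{1/2}$ and $\mathbf z\sim\mathcal N(\boldsymbol\theta,t\mathbf I)$, differentiation gives

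$$\mathcal R(\boldsymbol\xi,f_{\boldsymbol\theta,t})=t^{-2}E\|\mathbf z+t\boldsymbol\xi(\mathbf z)-\boldsymbol\theta\|_{\mathbf A}^2,\qquad \mathcal D(f_{\boldsymbol\theta,t})=d/t.\tag{2}$$

For $\eta\ge0$, let $\mathcal S_\eta$ be the set of fields $\boldsymbol\xi=2\nabla\ell$, with $\ell\in W^{1,2}_{\rm loc}$, such that

$$\mathcal R(\boldsymbol\xi,f)\le\mathcal D(f)+\eta\int f^2\qquad\text{for all }f\in W^{1,2}.\tag{3}$$

By density and Fatou's lemma, it suffices to check (3) for smooth, compactly supported $f$.

*Lemma 2:*

a) The Stein estimators are exactly the estimators $\mathbf z+\boldsymbol\xi$ with $\boldsymbol\xi\in\mathcal S_0$.

b) A Stein estimator satisfies $\epsilon_\sigma(\hat{\mathbf x}_{\rm S},\mathbf x)\le\sigma^2\epsilon_0$ for all $\mathbf x$ and all $\sigma^2\ge1$. In particular, it is safe.

c) Each $\mathcal S_\eta$ is convex and weakly compact in $L^2(\varphi_1)$.

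*Proof:* For a test function $f$, expanding the square gives

$$\mathcal R(2\nabla\ell,f)-\mathcal D(f)=4\left\langle\operatorname{Tr}(\mathbf A\nabla^2\ell)+\|\nabla\ell\|_{\mathbf A}^2,\ f^2\right\rangle .$$

Every nonnegative test function $\psi$ is a limit of squares of test functions, namely of $\chi^2(\psi+\tau)$ as $\tau\downarrow0$, where $\chi=1$ on the support of $\psi$. This proves a).

By (2) and (3), the estimator $\mathbf z+t\boldsymbol\xi$ has error at most $td$ at noise level $t$. For $t\ge1$, the estimator $\mathbf z+\boldsymbol\xi$ is a convex combination of $\mathbf z+t\boldsymbol\xi$ and $\mathbf z$. This proves b).

Finally, $\mathcal S_\eta$ is convex, and it is bounded by (3) with $f=f_{\mathbf 0,1}$. It is closed by Fatou's lemma and because local $L^2$ limits of gradients are gradients. This proves c). ■

### B. Safe and Unrestricted Estimators

Our main theorem applies to an arbitrary set. It states that an improvement over LS can be made safe, at a small cost, whenever the same relative improvement is available at every higher noise level.

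*Theorem 2:* Let $\mathcal U\subseteq\mathbb R^m$, let $\gamma>0$, and let $\Gamma:\mathcal U\to[\gamma,\infty)$. Suppose that for each $\sigma^2\ge1$ there is an estimator $\hat{\mathbf x}_\sigma$ such that

$$\epsilon_\sigma(\hat{\mathbf x}_\sigma,\mathbf x)\le\sigma^2\big(\epsilon_0-\Gamma(\mathbf x)\big)\qquad\text{for all }\mathbf x\in\mathcal U.\tag{4}$$

Then there is a Stein estimator $\hat{\mathbf x}_{\rm S}$ such that

$$\epsilon(\hat{\mathbf x}_{\rm S},\mathbf x)\le\epsilon_0-\Big(1-\frac{88\lambda_1}{\gamma}\Big)\Gamma(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal U.\tag{5}$$

There is also an admissible safe estimator satisfying (5).

The factor in (5) is analogous to the factor $1-2/m$ in the gain of the James–Stein estimator at the origin, with $\gamma/\lambda_1$ playing the role of the dimension.

## IV. Construction of Safe Estimators

We now prove Theorem 2, working in normalized coordinates. Following [12], [20], we translate the problem into one about Fisher information. Safety then amounts to allowing an arbitrary amount of contamination of a Gaussian mixture, in the sense of Huber [21]. The main step, Lemma 6, shows that under (4) contamination can remove only a limited amount of information.

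### A. Preliminary Inequalities

For a nonnegative integrable function $r$, let $J(r)=\mathcal D(\sqrt r)=\int\|\nabla r\|_{\mathbf A}^2/r$. By the Cauchy–Schwarz inequality, $J$ does not increase under convolution with a probability distribution. We use four known facts.

1) *Brown's identity* [20]. At noise level $t$, the minimal average error under a finitely supported prior $\nu$ is

$$td-t^2J(\nu*\varphi_t).\tag{6}$$

2) *De Bruijn's identity* [22]. Let $\mathbf V$ have finite second moments and a density $r$ with $J(r)<\infty$, and let $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf A)$ be independent of $\mathbf V$. The mutual information $I(\mathbf Z;\mathbf V+\mathbf Z)$ equals $\frac12\int_0^1J(r*\mathcal N(\mathbf 0,s\mathbf A))\,ds$. Since $\mathbf A\preceq\mathbf I$, it follows that

$$\tfrac12J(r*\varphi_1)\le I(\mathbf Z;\mathbf V+\mathbf Z)\le\tfrac12J(r).\tag{7}$$

3) *The inequalities of Talagrand* [23] *and Gross* [24]. Let $P=\mathcal N(\boldsymbol\theta,\mathbf I)$, and let $g\in W^{1,2}_{\rm loc}$ satisfy $\int g^2dP=1$. There is a coupling of $\mathbf Y\sim g^2P$ and $\mathbf Y'\sim P$ such that

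$$E\|\mathbf Y-\mathbf Y'\|^2\le2\int g^2\log g^2\,dP\le4\int\|\nabla g\|^2dP.\tag{8}$$

4) *Picone's identity.* Let $u,f\in W^{1,2}$, where $u$ is bounded below by a positive constant on each compact set and $f/u$ is bounded. Then $f^2/u\in W^{1,2}$, and expanding the derivatives gives

$$\mathcal D(f)-\mathcal D(u,f^2/u)=4\int u^2\|\nabla(f/u)\|_{\mathbf A}^2=\mathcal R(2\nabla\log u,f).\tag{9}$$

For $\mathbf A=\mathbf I$, the next lemma is a case of the regularization estimate for gradient flows in [25, Ch. 4]. We give a direct proof that covers every $\mathbf A\preceq\mathbf I$.

*Lemma 3:* Let $\mathbf Y,\mathbf Y'$ have finite second moments. Suppose that $\mathbf Y$ has a density $r$ with $J(r)<\infty$, and that $\mathbf Y'$ has distribution $\pi$. Then

$$J(\pi*\varphi_2)\le J(r)+E\|\mathbf Y-\mathbf Y'\|^2 .$$

*Proof:* Let $\mathbf D=\mathbf Y'-\mathbf Y$. Take $\mathbf Z_1\sim\mathcal N(\mathbf 0,\mathbf A)$ and $\mathbf Z_2\sim\mathcal N(\mathbf 0,\mathbf I)$, independent of each other and of $(\mathbf Y,\mathbf Y')$. By (7), data processing, and the chain rule,

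$$\begin{aligned}\tfrac12J(\pi*\varphi_2)&\le I(\mathbf Z_1;\mathbf Y'+\mathbf Z_2+\mathbf Z_1)\\&\le I(\mathbf Z_1;\mathbf Y+\mathbf Z_1)+I(\mathbf Z_1;\mathbf D+\mathbf Z_2\mid\mathbf Y+\mathbf Z_1).\end{aligned}$$

The first term is at most $\frac12J(r)$ by (7). The second is at most

$$I(\mathbf Z_1,\mathbf Y,\mathbf D;\mathbf D+\mathbf Z_2)=I(\mathbf D;\mathbf D+\mathbf Z_2)\le\tfrac12E\|\mathbf D\|^2,$$

by the Gaussian capacity bound. ■

*Lemma 4:* Let $S$ be a finite set such that $3J(\mu*\varphi_3)\ge\gamma$ for every probability measure $\mu$ on $S$. Let $q=\nu*\varphi_1$, where $\nu$ is a probability measure on $S$. If $g\ge0$ and $g\sqrt q\in W^{1,2}$, then

$$\frac\gamma3\int qg^2\le\mathcal D(g\sqrt q)+4\int q\|\nabla g\|^2.\tag{10}$$

*Proof:* We may assume that $\int qg^2=1$ and that the right-hand side is finite. Define a probability measure on $S$ by

$$\mu(\boldsymbol\theta)=\nu(\boldsymbol\theta)\int g^2\varphi_1(\cdot-\boldsymbol\theta).$$

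Draw $\boldsymbol\theta$ from $\mu$. Given $\boldsymbol\theta$, let $\mathbf Y$ have density proportional to $g^2\varphi_1(\cdot-\boldsymbol\theta)$, and couple it with $\mathbf Y'\sim\mathcal N(\boldsymbol\theta,\mathbf I)$ as in (8).

Then $\mathbf Y$ has density $qg^2$, and $\mathbf Y'$ has density $\mu*\varphi_1$. Averaging (8) over $\mu$ gives $E\|\mathbf Y-\mathbf Y'\|^2\le4\int q\|\nabla g\|^2$. By Lemma 3, the right-hand side of (10) is at least $J(\mu*\varphi_3)\ge\gamma/3$. ■

*Lemma 5:* Let $p\ge q>0$ with $\sqrt p,\sqrt q\in W^{1,2}$, and put $p_s=p*\varphi_s$ and $q_s=q*\varphi_s$. Then

$$\liminf_{s\downarrow0}\frac1s\Big(\int\sqrt{p_sq_s}-\int\sqrt{pq}\Big)\ge\frac18\int\sqrt{pq}\,\Big\|\nabla\log\frac pq\Big\|^2 .$$

*Proof:* For $s>0$, the heat equation gives

$$\Big(\partial_s-\tfrac12\Delta\Big)\sqrt{p_sq_s}=\tfrac18\sqrt{p_sq_s}\,\|\nabla\log(p_s/q_s)\|^2 .$$

Let $k(s)$ be the spatial integral of the right-hand side. Multiply the equation by a smooth cutoff $\chi(\mathbf z/R)$ and integrate over space and over a time interval $[s_0,s]$ with $s_0>0$. The Laplacian contributes $O(R^{-2})$, because $\int\sqrt{p_sq_s}\le\int p$.

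Now let $R\to\infty$ and then $s_0\downarrow0$. The Cauchy–Schwarz inequality gives $\int\sqrt{p_{s_0}q_{s_0}}\ge\int\sqrt{pq}$, so

$$\int\sqrt{p_sq_s}-\int\sqrt{pq}\ge\int_0^sk(\tau)\,d\tau .$$

The functions $p,q$ and their gradients are integrable, so their Gaussian smoothings converge almost everywhere as $\tau\downarrow0$. Fatou's lemma applied to $k(\tau)$ completes the proof. ■

### B. Fisher Information Under Contamination

*Lemma 6:* Let $S$ be a finite set and let $\gamma>88$. Suppose that

$$tJ(\mu*\varphi_t)\ge\gamma\quad\text{for all }t\ge1\text{ and all probability measures }\mu\text{ on }S.\tag{11}$$

Let $\nu$ be a probability measure on $S$, and put $B=\inf_{t\ge1}tJ(\nu*\varphi_t)$. Then every $u_0\in W^{1,2}$ with $u_0\ge\sqrt{\nu*\varphi_1}$ satisfies

$$\mathcal D(u_0)\ge(1-88/\gamma)B .$$

*Proof:* The idea is to optimize jointly over the contamination and the noise level, with a reward for overlap between the original and the contaminated densities. Optimality in the noise level will bound the gradient of their ratio, and Lemma 4 will then bound the ratio itself.

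*Step 1: The variational problem.* Set $\kappa=\gamma/9$, fix $\eta>0$, and write $v_t=\sqrt{\nu*\varphi_t}$. For $t\ge1$ and $u\in W^{1,2}$ with $u\ge v_t$, define

$$F(t,u)=t\mathcal D(u)+\eta\int(u^2-v_t^2)-2\kappa\int(u-v_t)v_t+\eta\log t .$$

Completing the square gives

$$F(t,u)=t\mathcal D(u)+\eta\int\Big(u-\frac\kappa\eta v_t\Big)^2+\eta\log t-\frac{(\kappa-\eta)^2}\eta .$$

Along a minimizing sequence, $t$ is therefore bounded and $u$ is bounded in $W^{1,2}$. The map $t\mapsto v_t$ is continuous in $L^2$. By weak lower semicontinuity, a minimizer $(t_*,u_*)$ exists.

Rescale space by $\sqrt{t_*}$. That is, replace $S$ and $\nu$ by their images under $\boldsymbol\theta\mapsto\boldsymbol\theta/\sqrt{t_*}$, and put $u(\mathbf z)=t_*^{m/4}u_*(\sqrt{t_*}\,\mathbf z)$. The old functional at $t_*t$ equals the new functional at $t$ plus $\eta\log t_*$. Hence $(1,u)$ minimizes the new functional, and its value $F_*$ is at most the original minimum. In particular,

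$$F_*\le\mathcal D(u_0)+\eta\int u_0^2.\tag{12}$$

Condition (11) holds for the rescaled set as well. From now on, write $q=\nu*\varphi_1$ and $v=\sqrt q$ for the rescaled measure, and keep the original value of $B$. Then

$$J(q)\ge B\ge\gamma.\tag{13}$$

Define

$$\rho=\frac uv\ge1,\qquad K=4\int q\,\frac{\|\nabla\rho\|^2}\rho,\qquad N=\int q\Big(\rho+\frac1\rho-2\Big).$$

Note that $0\le N\le\int uv<\infty$.

*Step 2: Variation of the noise level.* Let $p=u^2$. The pair $(1+s,\sqrt{p_s})$ is feasible, has the same total mass, and satisfies $J(p_s)\le\mathcal D(u)$. Therefore

$$0\le F(1+s,\sqrt{p_s})-F_*\le s\mathcal D(u)+\eta s-2\kappa\Big(\int\sqrt{p_sq_s}-\int\sqrt{pq}\Big).$$

The integral on the right-hand side of Lemma 5 equals $K$. Dividing by $s$ and letting $s\downarrow0$ gives

$$\frac\kappa4K\le\mathcal D(u)+\eta.\tag{14}$$

In particular, $K$ is finite.

*Step 3: Variation of the contamination.* Let $f\in W^{1,2}$ satisfy $|f|\le c(u-v)$ for some constant $c$. Then $u+sf$ is feasible for small $s$ of either sign, so

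$$\mathcal D(u,f)+\eta\int uf=\kappa\int vf.\tag{15}$$

Take $f=u-v^2/u$, which lies between $0$ and $2(u-v)$. This gives

$$\mathcal D(u)+\eta\int(u^2-v^2)=\mathcal D(u,v^2/u)+\kappa\int q(\rho-1/\rho).$$

Subtracting $2\kappa\int q(\rho-1)$ from both sides, we obtain $F_*=\mathcal D(u,v^2/u)-\kappa N$. Now apply (9) with $f=v$. Since $\mathbf A\preceq\mathbf I$ and $\rho\ge1$,

$$J(q)=\mathcal D(u,v^2/u)+4\int q\,\frac{\|\nabla\rho\|_{\mathbf A}^2}{\rho^2}\le F_*+\kappa N+K.\tag{16}$$

*Step 4: Bounding $N$.* Let $g=\rho^{1/2}-\rho^{-1/2}$, so that $\int qg^2=N$. The derivative of $g$ with respect to $\rho$ lies between $0$ and $\rho^{-1/2}$. Hence

$$4\int q\|\nabla g\|^2\le K.\tag{17}$$

Next, write $vg=u\psi(\rho)$, where $\psi(\rho)=\rho^{-1/2}-\rho^{-3/2}$. For $\rho\ge1$, we have $0\le\psi\le1$ and $|\psi'|\le\rho^{-3/2}$. Thus $4\int u^2\|\nabla(\psi(\rho))\|^2\le K$, and in particular $vg\in W^{1,2}$.

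The function $f=(vg)^2/u=v(1-1/\rho)^2$ lies between $0$ and $u-v$. By (15),

$$\mathcal D(u,f)\le\kappa\int qg^2/\rho\le\kappa N .$$

Identity (9), applied to $vg$, now yields

$$\mathcal D(vg)\le\kappa N+K.\tag{18}$$

Substituting (17) and (18) into (10), and using $\gamma/3=3\kappa$, we find $3\kappa N\le\kappa N+2K$. That is,

$$\kappa N\le K.\tag{19}$$

*Step 5: Conclusion.* Put $M=F_*+2K$. By (13), (16), and (19), $M\ge B\ge\gamma$. Since $\int q(\rho-1)\le N+1$, the definition of $F$ gives

$$\mathcal D(u)\le F_*+2\kappa(N+1)\le M+2\kappa .$$

Combining this with (14), we have

$$2K\le\frac8\kappa(M+\eta)+16=\frac{72}\gamma(M+\eta)+16\le\frac{88}\gamma M+\eta .$$

Consequently,

$$F_*=M-2K\ge(1-88/\gamma)B-\eta .$$

The result follows from (12) on letting $\eta\downarrow0$. ■

### C. From Fisher Information to an Estimator

*Proof of Theorem 2:* Measure $\Gamma$ and $\gamma$ in units of $\lambda_1$, and regard $\Gamma$ as a function of $\boldsymbol\theta$. If $\gamma\le88$, the LS estimator satisfies (5). Assume that $\gamma>88$, and put $\beta=1-88/\gamma$.

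Fix a finite set $S\subseteq\mathbf Q^{-1/2}\mathcal U$ and a number $\eta>0$. Averaging (4) over any probability measure $\mu$ on $S$ and using (6) gives

$$tJ(\mu*\varphi_t)\ge\int\Gamma\,d\mu\ge\gamma\qquad(t\ge1).\tag{20}$$

Let $\nu$ be a probability measure on $S$, and let $v=\sqrt{\nu*\varphi_1}$. Let $u$ minimize $\mathcal D(u)+\eta\int u^2$ over the closed convex set $\{u\in W^{1,2}:u\ge v\}$. For $f\in W^{1,2}$, optimality gives

$$\mathcal D(u,f)+\eta\int uf\ge0\quad\text{if }f\ge0,\tag{21}$$

with equality if $0\le f\le c(u-v)$ for some $c$.

Since $u\ge v$, we have $\log u\in W^{1,2}_{\rm loc}$. Put $\boldsymbol\xi=2\nabla\log u$. For a test function $f$, applying (21) to $f^2/u$ and using (9) gives (3). Thus $\boldsymbol\xi\in\mathcal S_\eta$.

For $\boldsymbol\theta$ in the support of $\nu$, the ratio $f_{\boldsymbol\theta,1}/u$ is bounded. Averaging (9) over $\nu$ therefore gives

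$$\int\mathcal R(\boldsymbol\xi,f_{\boldsymbol\theta,1})\,d\nu=d-\mathcal D(u,v^2/u).$$

Equality in (21) for $f=u-v^2/u$ shows that

$$\mathcal D(u,v^2/u)=\mathcal D(u)+\eta\int(u^2-v^2)\ge\mathcal D(u).$$

By Lemma 6 and (20), $\mathcal D(u)\ge\beta\int\Gamma\,d\nu$. We have shown that for every $\nu$ there is a $\boldsymbol\xi\in\mathcal S_\eta$ with

$$\int\mathcal R(\boldsymbol\xi,f_{\boldsymbol\theta,1})\,d\nu\le\int(d-\beta\Gamma)\,d\nu.\tag{22}$$

Consider the vectors in $\mathbb R^S$ that are componentwise at least $(\mathcal R(\boldsymbol\xi,f_{\boldsymbol\theta,1}))_{\boldsymbol\theta\in S}$ for some $\boldsymbol\xi\in\mathcal S_\eta$. They form a closed convex set, by Lemma 2c) and the convexity and weak lower semicontinuity of the MSE. If this set did not contain $(d-\beta\Gamma(\boldsymbol\theta))_{\boldsymbol\theta\in S}$, a strictly separating hyperplane would provide a probability measure $\nu$ violating (22). Hence

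$$\{\boldsymbol\xi\in\mathcal S_\eta:\ \mathcal R(\boldsymbol\xi,f_{\boldsymbol\theta,1})\le d-\beta\Gamma(\boldsymbol\theta)\ \text{for all }\boldsymbol\theta\in S\}$$

is nonempty and weakly compact.

These sets shrink as $S$ grows and $\eta$ decreases, so they have a common element. This element belongs to $\mathcal S_0$ and satisfies (5), by (2). Finally, applying Lemma 1 to (5) together with the safety requirements gives an admissible estimator with the same bounds. ■

## V. Estimators for Various Parameter Sets

### A. Star-Shaped Sets

For star-shaped sets, condition (4) follows from scaling. Given any estimator $\hat{\mathbf x}$, let $\hat{\mathbf x}_\sigma(\mathbf y)=\sigma\hat{\mathbf x}(\mathbf y/\sigma)$. Then

$$\epsilon_\sigma(\hat{\mathbf x}_\sigma,\mathbf x)=\sigma^2\epsilon(\hat{\mathbf x},\mathbf x/\sigma).\tag{23}$$

*Theorem 3:*

a) For every star-shaped set $\mathcal U$, there is a Stein estimator whose MSE on $\mathcal U$ is at most $e(\mathcal U)+88\lambda_1$. In particular, (1) holds.

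b) For every class of parameter sets and every $\epsilon_m>0$, there is a Stein estimator $\hat{\mathbf x}_{\rm S}$ such that

$$\hat L(\hat{\mathbf x}_{\rm S},\epsilon_m+88\lambda_1)\ge\hat L(\hat{\mathbf x},\epsilon_m)$$

for every estimator $\hat{\mathbf x}$, linear or not.

In both parts, "Stein estimator" may be replaced by "admissible safe estimator."

*Proof:* By Lemma 1, some estimator attains $e(\mathcal U)$. If $e(\mathcal U)=\epsilon_0$, the LS estimator suffices. Otherwise, since $\mathbf x/\sigma\in\mathcal U$ for $\mathbf x\in\mathcal U$ and $\sigma\ge1$, (23) gives (4) with $\Gamma=\gamma=\epsilon_0-e(\mathcal U)$. Theorem 2 proves a).

For b), let $L_*=\sup_{\hat{\mathbf x}}\hat L(\hat{\mathbf x},\epsilon_m)$. There is nothing to prove if $L_*=0$. Otherwise, the set $\mathcal U=\bigcup_{L<L_*}\mathcal U_L$ is star-shaped. Each of its finite subsets lies in some $\mathcal U_L$ with $L<L_*$, so $e(\mathcal U)\le\epsilon_m$ by Lemma 1. Now apply a).

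The admissible versions follow from Lemma 1. ■

Thus, allowing an additional error of $88\lambda_1$ lets a safe estimator cover as large a parameter set as any MPS estimator.

There is a corresponding statement for the noise level, which is the second design criterion of [1]. Suppose that some estimator achieves error $\epsilon_m$ on a star-shaped set at noise level $\sigma_0^2$. Apply Theorem 3 with $\mathbf C_{\mathbf w}$ replaced by $\sigma_0^2\mathbf C_{\mathbf w}$. The resulting Stein estimator achieves $\epsilon_m+88\sigma_0^2\lambda_1$ on the set at that noise level. By Lemma 2b), it remains at least as good as LS for every $\mathbf x$ when the noise exceeds the design level.

### B. Many Sets Simultaneously

Adaptive estimators meet different error requirements on different sets at once. All such guarantees on star-shaped sets are described by the *radial envelope*

$$\bar\epsilon(\mathbf x)=\sup_{0\le a\le1}\epsilon(\hat{\mathbf x},a\mathbf x).$$

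Indeed, the suprema of $\bar\epsilon$ and of the MSE agree on every star-shaped set.

*Theorem 4:* Let $\hat{\mathbf x}$ be any estimator, and let $\gamma>0$. There is a Stein estimator $\hat{\mathbf x}_{\rm S}$ such that

$$\epsilon(\hat{\mathbf x}_{\rm S},\mathbf x)\le\bar\epsilon(\mathbf x)+88\lambda_1\frac{\epsilon_0-\bar\epsilon(\mathbf x)}\gamma\qquad\text{whenever }\bar\epsilon(\mathbf x)\le\epsilon_0-\gamma.\tag{24}$$

In particular, a single Stein estimator satisfies

$$\hat L(\hat{\mathbf x}_{\rm S},\epsilon_m+176\lambda_1)\ge\hat L(\hat{\mathbf x},\epsilon_m)$$

for all classes of parameter sets and all $\epsilon_m\le\epsilon_0/2$. The same bounds can be attained by an admissible safe estimator.

*Proof:* By (23), condition (4) holds on $\mathcal U=\{\mathbf x:\bar\epsilon(\mathbf x)\le\epsilon_0-\gamma\}$ with $\Gamma=\epsilon_0-\bar\epsilon$. Theorem 2 gives (24). For the second assertion, take $\gamma=\epsilon_0/2$. ■

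### C. Sets That Are Not Star-Shaped

Without an assumption such as (4), safety can remove almost the entire gain. Since $\epsilon_0/\lambda_1$ can be arbitrarily large, the next theorem shows that (1) fails for general sets, whatever the constant.

*Theorem 5:* In every model, and for every $0<\delta<\epsilon_0$, there is a finite set $\mathcal U$ with $e(\mathcal U)\le\delta$ and $e_{\rm S}(\mathcal U)\ge\epsilon_0-\delta$.

*Proof:* Use normalized coordinates, with $\delta$ in units of $\lambda_1$. For large $s$, rounding to the lattice $\Lambda=s\mathbb Z^m$ has error at most $\delta$ on $\Lambda$. By Lemma 1, it suffices to show that no safe estimator has error at most $d-\delta$ on all of $\Lambda$.

Suppose that $\hat{\boldsymbol\theta}$ is such an estimator. For $\boldsymbol\theta\in\Lambda$, a unit vector $\mathbf b$, and $0\le a\le1$,

$$\varphi_1(\mathbf z-\boldsymbol\theta-a\mathbf b)=e^{a(1-a)/2}\,\varphi_1(\mathbf z-\boldsymbol\theta)^{1-a}\,\varphi_1(\mathbf z-\boldsymbol\theta-\mathbf b)^a .$$

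Hölder's inequality and safety at $\boldsymbol\theta+\mathbf b$ give

$$E_{\boldsymbol\theta+a\mathbf b}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_{\mathbf A}^2\le e^{a/2}(d-\delta)^{1-a}(\sqrt d+1)^{2a}.$$

By the triangle inequality, the error is therefore at most $d-\delta/2$ on balls of a fixed positive radius around all lattice points. Elsewhere it is at most $d$.

These balls have positive density. Hence the average error under the prior $\mathcal N(\mathbf 0,T\mathbf I)$ stays bounded away from $d$ as $T\to\infty$. This is impossible, since the minimal average error under that prior is $dT/(T+1)$. ■

## VI. Application: Sparse Channel Estimation

Let $\mathbf x$ be a channel impulse response with $m$ taps, estimated from a known preamble in white Gaussian noise. Suppose that the shifts of the preamble are orthogonal and have equal energy, so that $\mathbf Q=\lambda\mathbf I$. We expect only a few taps to be nonzero, but we do not know how many, and we wish to lose nothing if the channel is dense.

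Let $\mathcal U^{(k)}$ be the set of vectors with at most $k$ nonzero entries, where $k\ge1$. As $m\to\infty$ with $k/m\to0$,

$$e(\mathcal U^{(k)})=(1+o(1))\,2\lambda k\log(m/k);\tag{25}$$

see [4], [5]. Su and Candès [5, Th. 1.1] proved that the SLOPE estimator, which does not depend on $k$, has worst-case MSE on $\mathcal U^{(k)}$ equal to (25) in this regime. Their guarantee can be made safe without changing the leading constant.

*Theorem 6:* Suppose that $\mathbf Q=\lambda\mathbf I$. For each $m$, there is an admissible estimator $\hat{\mathbf x}$, independent of $k$, such that $\epsilon(\hat{\mathbf x},\mathbf x)\le m\lambda$ for every $\mathbf x\in\mathbb R^m$ and

$$\sup_{\mathbf x\in\mathcal U^{(k)}}\epsilon(\hat{\mathbf x},\mathbf x)=(1+o(1))\,2\lambda k\log(m/k)$$

whenever $m\to\infty$, $k\ge1$, and $k/m\to0$.

*Proof:* Apply Theorem 4 to SLOPE with $\gamma=\epsilon_0/2$. Each $\mathcal U^{(k)}$ is star-shaped, and the error in (25) is eventually below $\epsilon_0/2$. The worst-case MSE therefore increases by at most $176\lambda$. This is negligible, since $k\log(m/k)\to\infty$. The matching lower bound is (25). ■

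The dimension-free remainder is what allows Theorem 6 to cover even bounded $k$, for which the minimax error grows only logarithmically in $m$. Orthogonality of the preamble was used only to quote (25) and the performance of SLOPE. Theorem 4 applies equally to MSE bounds for other estimators and for any preamble with $\mathbf H$ of full column rank.

## VII. Discussion

We have shown that in Gaussian linear regression, a designer need not choose between low error on a star-shaped parameter set and protection against leaving that set. Both can be had at an additive cost of at most $88\lambda_1$. By Theorems 1 and 3, the largest cost over star-shaped sets lies between $\lambda_1+\lambda_2$ and $88\lambda_1$ in every model with $m\ge2$. Stein's superharmonicity condition, although only sufficient for safety, is enough to attain the upper bound.

The results have three limitations. They require Gaussian noise of known covariance, whereas the linear estimators of [1] use only second moments. The bound (1) is informative only when the available gain exceeds $88\lambda_1$, so it concerns problems of high effective dimension. Finally, the estimators are obtained from obstacle problems in $m$ dimensions and a compactness argument, and we do not know how to compute them efficiently.

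Two questions remain open. The first is whether 88 can be replaced by 2, the value suggested by the James–Stein estimator. The second is whether the threshold $\gamma$ in Theorem 4 can be removed, so that one safe estimator stays within a universal multiple of $\lambda_1$ of the radial envelope at every error level.
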